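\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alg}{\texttt{Alg}}
\newcommand{\CU}{\texttt{Credit-UCB}}
\newcommand{\BU}{\texttt{Budget-UCB}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\Ro}{R^{\circ}}

\title{The Exact Price of $(\epsilon,u)$-Adaptivity in Heavy-Tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In heavy-tailed bandits, the rewards have absolute moments of order $1+\epsilon$ bounded by $u$. Genalti, Marsigli, Gatti and Metelli (2024) nearly recovered the known-parameter regret without knowing $(\epsilon,u)$, under a sign assumption on the optimal arm. They also proved that, without this assumption, not knowing $\epsilon$ costs a factor $\Omega(T^{1/16})$ even when $u=1$ is known. In this paper, we drop the assumption and determine all the worst-case guarantees attainable simultaneously over $(\epsilon,u)$. First, we lower bound the regret of any algorithm on every moment class by an explicit function of its regret on noiseless instances. Then, we give an algorithm that attains this function. The two bounds have no logarithmic gap, and their leading constants agree whenever the regret is sublinear and of larger order than the known-parameter rate. Finally, we compute the price of adaptivity. With $K$ arms, $u=1$ and $\epsilon$ unknown, it equals $(1+o(1))\frac{\sqrt3}{4e^{1/4}}\big(\frac{T}{K-1}\big)^{1/16}$.
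\end{abstract}

\section{Introduction}

We study stochastic \emph{multi-armed bandits} with \emph{heavy-tailed} rewards. A learner faces $K\ge2$ arms for a known number $T\ge K$ of rounds. In round $t$, it picks an arm $I_t\in[K]$ and observes an independent draw from $\nu_{I_t}$. Let $\mu_i$ be the mean of $\nu_i$, call an optimal arm $1$, and set $\Delta_i=\mu_1-\mu_i$. The regret of a possibly randomized algorithm on $\vnu=(\nu_1,\dots,\nu_K)$ is $R_T(\Alg,\vnu)=\E\sum_{t=1}^T\Delta_{I_t}$. For $\epsilon\in(0,1]$ and $u>0$, let
\[
\mathcal P(\epsilon,u)=\big\{\nu:\E_{X\sim\nu}|X|^{1+\epsilon}\le u\big\},\qquad
R_T(\Alg;\epsilon,u)=\sup_{\vnu\in\mathcal P(\epsilon,u)^K}R_T(\Alg,\vnu).
\]
Throughout, $C$ is an absolute constant that may change from line to line, and
\[
\theta=\frac{\epsilon}{1+\epsilon},\qquad \sigma=u^{\frac1{1+\epsilon}},\qquad m=\frac T{K-1}.
\]
When $(\epsilon,u)$ is known, the minimax regret has the order of the \emph{non-adaptive rate} \citep{bubeck13,wei21}:
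\[
\Ro=\Ro(\epsilon,u)=(K-1)^{\frac{\epsilon}{1+\epsilon}}(uT)^{\frac1{1+\epsilon}}=\sigma Tm^{-\theta}=(K-1)\sigma m^{1-\theta}.
\]
The \texttt{AdaR-UCB} algorithm of \citet{genalti24} nearly attains $\Ro$ without knowing $(\epsilon,u)$. It relies on the following condition, due to \citet{huang22}.

\begin{assumption}[Truncated Non-Positivity]\label{ass}
$\E_{X\sim\nu_1}[X\one_{\{|X|>M\}}]\le0$ for all $M\ge0$.
\end{assumption}

\citet{genalti24} also show that some condition is needed. To quantify the loss, define the \emph{price of adaptivity} over a set $\mathcal S$ of pairs $(\epsilon,u)$ as
\[
\mathrm{Price}(\mathcal S)=\inf_{\Alg}\ \sup_{(\epsilon,u)\in\mathcal S}\frac{R_T(\Alg;\epsilon,u)}{\Ro(\epsilon,u)} .
\]
For fixed $K$ and large $T$, their lower bounds give a price $\Omega(T^{1/16})$ when only $\epsilon$ is unknown, and $\Omega\big((u_1/u_0)^{\epsilon/(1+\epsilon)^2}\big)$ when only $u\in[u_0,u_1]$ is unknown. They give no matching upper bounds, and they leave the limits of $\epsilon$-adaptivity open. Later, \citet{genalti26} settled, up to logarithmic factors, the \emph{scale-free} case, in which the guarantee must be proportional to $\sigma$ for all $u>0$. Such guarantees cost a factor $m^{1/6}$. Two questions remain.

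\medskip\noindent\textbf{Research Question 1.} \emph{Without Assumption~\ref{ass}, which functions of $(\epsilon,u)$, scale-free or not, bound the worst-case regret of a single algorithm?}

\smallskip\noindent\textbf{Research Question 2.} \emph{What is the exact price of not knowing $\epsilon$, and of knowing $u$ only up to an interval?}

\medskip\noindent\textbf{Original Contributions.} We answer both questions.
\begin{itemize}
\item In Section~\ref{sec:lb}, we attach to every algorithm a \emph{budget} $b$, which records its regret on noiseless instances of each scale. The budget forces an explicit regret $\Gamma_b(\epsilon,u)$ on every moment class (Theorem~\ref{thm:lb}).
\item In Section~\ref{sec:index}, we construct an $(\epsilon,u)$-free upper confidence bound. Its tendency to underestimate the mean is controlled by the same expression that appears in the lower bound (Theorem~\ref{thm:under}).
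\item In Section~\ref{sec:algo}, we answer Research Question 1. For every budget $b$ and $\delta\in(0,1/8]$, the algorithm \BU{} has regret at most $(1+17\delta)\Gamma_b+C\delta^{-3}\Ro$ for all $(\epsilon,u)$ at once (Theorem~\ref{thm:main}, our main result). To first order, every algorithm is therefore matched by a member of this family (Corollary~\ref{cor:complete}). We then answer Research Question 2: both exponents of \citet{genalti24} are tight, and we find the dependence on $K$ and the leading constants (Theorem~\ref{thm:price}).
\end{itemize}
Section~\ref{sec:related} compares these results with the literature. Appendix~\ref{app:related} credits the techniques we borrow, and Appendix~\ref{app:proofs} contains all proofs.

\section{Related Works}\label{sec:related}

Table~\ref{tab} summarizes what is known without distributional assumptions.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
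\begin{tabular}{lll}
\toprule
Quantity & Previous results & This paper\\
\midrule
Price, $\epsilon$ unknown, $u=1$ & $\Omega(T^{1/16})^{\dagger}$, \ $\widetilde O(m^{1/6})^{\ddagger}$ & $\sim\frac{\sqrt3}{4e^{1/4}}\,m^{1/16}$\\
Price, $\epsilon$ known, $u\in[u_0,u_1]$ & $\Omega\big((u_1/u_0)^{\theta(1-\theta)}\big)^{\dagger}$ & $\sim c_\epsilon^{1-\theta}(u_1/u_0)^{\theta(1-\theta)}$\\
Attainable guarantees & scale-free ones, up to logarithms$^{\ddagger}$ & all, with leading constants\\
\bottomrule
\end{tabular}
\caption{$^\dagger$\citet{genalti24}. $^\ddagger$\citet{genalti26}. The constant $c_\epsilon$ is defined in~\eqref{eq:const}, and the asymptotic regimes are those of Theorem~\ref{thm:price}.}\label{tab}
\end{table}

One line of work recovers non-adaptive rates through conditions on the optimal arm. Under Assumption~\ref{ass}, \texttt{AdaR-UCB} has worst-case regret of order $\Ro(\log T)^\theta+\sum_i\Delta_i\log T/\Prob_{\nu_i}(X\ne0)$. Under the same assumption, \citet{huang22} attain the minimax order, and \citet{chen25} obtain best-of-both-worlds guarantees. \citet{do26} characterize, through \emph{visibility} conditions, the optimal-arm laws that permit the non-adaptive instance-dependent rates. Our main result needs no such condition.

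A second line makes no assumption. \citet{ashutosh21} show that logarithmic regret is then impossible. \citet{hadiji23} prove a trade-off between instance-dependent and worst-case regret for bounded rewards of unknown range. \citet{gupta26} design a scale-free algorithm from forced exploration and empirical likelihood, with expected-regret guarantees for light tails.

The closest work is \citet{genalti26}, which addresses the open problem of \citet{genalti25}. It extends the trade-off of \citet{hadiji23} to heavy tails, proves a pairwise lower bound across moment orders, and matches them up to logarithms by exploring and then committing. Scale-free guarantees correspond to linear budgets in our terminology. The prices in Table~\ref{tab} are attained by constant budgets, under which an arm is explored for longer when its apparent gap is smaller.

\section{A Sharp Lower Bound for Adaptive Heavy-Tailed Bandits}\label{sec:lb}

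In this section, we prove the negative half of the answer to Research Question 1. An instance is \emph{noiseless of scale $s$} if every arm is a point mass in $[-s,s]$.

\begin{definition}[Budget and frontier]
A \emph{budget} is a non-decreasing function $b:(0,\infty)\to(0,\infty]$. An algorithm \emph{respects} $b$ if, for every $s>0$, its regret on every noiseless instance of scale $s$ is at most $(K-1)b(s)$. We set
\[
H_b(\epsilon,u)=\sup_{s,p>0}\,(\sigma p^\theta-2s)_+\,e^{-p\,b(s)/(2s)},\qquad
\Gamma_b(\epsilon,u)=\max\big\{(K-1)b(\sigma),\ TH_b(\epsilon,u)\big\}.
\]
\end{definition}

The expression has a simple reading. An arm that appears to trail by $2s$ can be sampled about $b(s)/(2s)$ times. A reward of probability $p$ can add $\sigma p^\theta$ to its mean, and the exponential is the chance that this reward is never seen.

\begin{theorem}[Minimax lower bound -- arbitrary budget]\label{thm:lb}
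Let \Alg{} respect the budget $b$. For all $\epsilon\in(0,1]$, $u>0$ and $\delta\in(0,1/8]$,
\[
R_T(\Alg;\epsilon,u)\ \ge\ (1-\delta)\,T\min\Big\{H_b(\epsilon,u),\frac{\delta\sigma}6\Big\}-\Ro(\epsilon,u).
\]
\end{theorem}

The theorem applies to every algorithm. Indeed, \Alg{} respects its \emph{own budget} $b_{\Alg}(s)$, defined as its worst regret on noiseless instances of scale $s$, divided by $K-1$. Noiseless instances of scale $\sigma$ belong to $\mathcal P(\epsilon,u)^K$, so we also have
\begin{equation}\label{eq:own}
R_T(\Alg;\epsilon,u)\ge(K-1)b_{\Alg}(\sigma).
\end{equation}
Thus both terms of $\Gamma_{b_{\Alg}}$ are necessary. The cap $\delta\sigma/6$ matters only when the bound is linear in $T$.

For a constant budget $b\equiv a$, Lemma~\ref{lem:h} gives
\begin{equation}\label{eq:const}
TH_b(\epsilon,u)=c_\epsilon\frac{uT}{a^{\epsilon}}=c_\epsilon\Big(\frac{\Ro}{(K-1)a}\Big)^{\epsilon}\Ro,
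\qquad c_\epsilon=(1-\theta)\Big(\frac{\theta\epsilon}{e}\Big)^{\epsilon}\le1 .
\end{equation}

\section{Upper Confidence Bound with Empirical Scale and Credit}\label{sec:index}

In this section, we design the index of a single arm. Let $X_1,X_2,\dots$ be i.i.d.\ with law $\nu\in\mathcal P(\epsilon,u)$ and mean $\mu$, and let $S_n=\sum_{j\le n}X_j$. Put
\[
\phi(y)=\min\{y^2,|y|\},\qquad \ell_n=1+\max\{0,\log(m/n)\}.
\]
The \emph{empirical scale} $\widehat M_n$ is $0$ if the first $n$ samples all vanish. Otherwise, it is the unique positive root of
\begin{equation}\label{eq:root}
\sum_{j\le n}\phi(X_j/M)=\ell_n .
\end{equation}
This is the threshold equation of \citet{genalti24} with $\min\{y^2,1\}$ replaced by $\phi$, so one non-zero sample suffices for a root to exist.

The index has three parameters: a \emph{credit} $a\ge0$, an integer \emph{warm-up} $1\le n_0\le m$, and an accuracy $\delta\in(0,1/8]$. With $A=\log(1/\delta)>2$, we define $U_n=+\infty$ for $n<n_0$, and
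\begin{equation}\label{eq:index}
U_n=\frac{S_n+(A+2)\,\ell_n\widehat M_n+a}{n}\qquad\text{for }n\ge n_0 .
\end{equation}
The term $\ell_n\widehat M_n$ covers the fluctuations that have been observed. The credit covers rewards that have not appeared yet: it keeps an arm in play until its accumulated shortfall exceeds $a$. The remaining risk is measured by
\[
h(a,n_0)=\sup_{n\ge n_0,\ p>0}\Big(\sigma p^\theta-\frac an\Big)e^{-np},
\]
where $n$ ranges over the reals.

\begin{theorem}[Undershoot of the index]\label{thm:under}
Let $W=\max_{n_0\le n\le T}(\mu-U_n)$. Then
\[
\sup_{w>0}\,w\,\Prob(W\ge w)\ \le\ \frac{h(a,n_0)}{(1-\delta)^2}+\frac{20A}{\delta}\,\sigma m^{-\theta}.
\]
If $\nu$ satisfies the inequality in Assumption~\ref{ass}, the first term can be dropped.
\end{theorem}

We bound $\sup_w w\,\Prob(W\ge w)$ because integrating the tail to bound $\E W_+$ would lose the leading constant. Lemma~\ref{lem:dec} below shows that this weaker control suffices. For suboptimal arms, we only need the first time at which the index comes close to the mean.

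\begin{lemma}[First passage of the index]\label{lem:pass}
Let $g>0$, $\tau=\inf\{n\ge n_0:U_n\le\mu+g\}$, $t=\E\min\{\tau,T\}$ and $\Delta_0=(A+5)\sigma m^{-\theta}$. Then
\[
g(t-1)\le\max\{g(n_0-1),a\}+\Delta_0(t+m).
\]
\end{lemma}

\section{An Optimal $(\epsilon,u)$-Adaptive Approach}\label{sec:algo}

In this section, we match Theorem~\ref{thm:lb} for every budget and deduce the price of adaptivity.

\subsection{The \CU{} and \BU{} Algorithms}

\begin{algo}[\CU{} with inputs $T,a,n_0,\delta$]
In each round, compute the index~\eqref{eq:index} of every arm from that arm's samples. Pull an arm with the largest index, breaking ties by a fixed order.
\end{algo}

For a general budget, the right credit depends on the unknown half-range $s_*=\frac12\max_i\Delta_i\le\sigma$. We estimate it with the following procedure, $\texttt{Range}(r)$. Run \CU{} with inputs $(2Kr,0,r,1/8)$. Choose one of its last $Kr$ rounds uniformly at random, pull the arm of that round $r$ more times, and call the average of these $r$ rewards $Y^+$. Repeat on new samples with all rewards negated to obtain $Y^-$. Return $\frac12(Y^++Y^-)_+$.

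\begin{algo}[\BU{} with inputs $T,b,\delta$]
Let $n_1=1$ and $n_{k+1}=\lceil(1+\delta)n_k\rceil$.
\begin{enumerate}
\item \emph{Calibration.} For $k=1,2,\dots$, compute $\widehat s_k=\texttt{Range}(\lceil\delta^2n_k\rceil)$. Stop if $b(s)\le2n_ks$ for some $s\in(0,\widehat s_k]$, or if $n_{k+1}>m$. Call the last stage $\kappa$.
\item \emph{Play.} Run \CU{} with inputs $(T,\,2n_\kappa\widehat s_\kappa,\,n_\kappa,\,\delta)$.
\end{enumerate}
Every call uses new samples, and the procedure halts after $T$ pulls in total.
\end{algo}

Neither algorithm uses $\epsilon$ or $u$.

\subsection{Regret Analysis}

We start from a decomposition that uses the independence between the optimal arm and the others.

\begin{lemma}[Decoupling]\label{lem:dec}
Fix $g_i>0$ for $i\ne1$. Let $\tau_i$ be the passage time of Lemma~\ref{lem:pass} for arm $i$ with $g=g_i$, and let $W$ be the undershoot of arm $1$. Then
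\[
R_T(\CU,\vnu)\le\sum_{i\ne1}\Delta_i\,\E\min\{\tau_i,T\}+T\max_{i\ne1}\Delta_i\,\Prob(W\ge\Delta_i-g_i).
\]
\end{lemma}

\begin{theorem}[Worst-Case Regret bound of \CU]\label{thm:credit}
For all $(\epsilon,u)$, $\vnu\in\mathcal P(\epsilon,u)^K$ and $\eta\in(0,1)$,
\[
R_T(\CU,\vnu)\le\sum_{i\ne1}\max\Big\{n_0\Delta_i,\frac a\eta\Big\}+\frac{T\,h(a,n_0)}{(1-\eta)(1-\delta)^2}+\frac{21A}{\delta\,\eta(1-\eta)}\Ro .
\]
Under Assumption~\ref{ass}, the middle term can be dropped.
\end{theorem}

Under Assumption~\ref{ass}, the inputs $a=0$, $n_0=1$, $\delta=1/8$ give regret at most $C\Ro$. This is the worst-case bound of \texttt{AdaR-UCB} without its logarithmic factor and its forced-exploration term. In general, $\eta$ belongs only to the analysis, so it can be chosen to favor whichever of the first two terms dominates. This leads to our main result.

\begin{theorem}[Worst-Case Regret bound of \BU]\label{thm:main}
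For every budget $b$ and $\delta\in(0,1/8]$, simultaneously for all $\epsilon\in(0,1]$ and $u>0$,
\[
R_T(\BU;\epsilon,u)\le(1+17\delta)\,\Gamma_b(\epsilon,u)+C\delta^{-3}\Ro(\epsilon,u).
\]
On instances satisfying Assumption~\ref{ass}, $\Gamma_b(\epsilon,u)$ can be replaced by $(K-1)b(\sigma)$.
\end{theorem}

The constant $C$ does not depend on $K$, $T$, $\epsilon$, $u$ or $b$. Together with Theorem~\ref{thm:lb}, this answers Research Question 1.

\begin{corollary}[\BU{} matches every algorithm]\label{cor:complete}
Let \Alg{} be any algorithm, and run \BU{} with $b=b_{\Alg}$ and $\delta\in(0,1/8]$. For every $(\epsilon,u)$ such that $R_T(\Alg;\epsilon,u)\le\delta\sigma T/14$,
\[
R_T(\BU;\epsilon,u)\le(1+21\delta)\,R_T(\Alg;\epsilon,u)+C\delta^{-3}\Ro(\epsilon,u).
\]
With $\delta=1/8$, we have $R_T(\BU;\epsilon,u)\le C\big(R_T(\Alg;\epsilon,u)+\Ro(\epsilon,u)\big)$ for all $(\epsilon,u)$.
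\end{corollary}

We now turn to Research Question 2. The price is governed by the ratio between the non-adaptive rates of the classes involved.

\begin{theorem}[Price of adaptivity]\label{thm:price}
Let $\mathcal S$ be a non-empty set of pairs on which $\sigma$ is bounded and $\sigma_0=\inf_{\mathcal S}\sigma>0$. Define
\[
\Ro_{\min}=\inf_{\mathcal S}\Ro,\qquad
\rho(\epsilon,u)=c_\epsilon^{1-\theta}\Big(\frac{\Ro(\epsilon,u)}{\Ro_{\min}}\Big)^{\theta},\qquad \rho^*=\sup_{\mathcal S}\rho .
\]
Then $\mathrm{Price}(\mathcal S)\le\rho^*+C(1+\rho^*)^{3/4}$. Conversely, $\mathrm{Price}(\mathcal S)\ge(1-\delta)\rho(\epsilon,u)-1$ for every $\delta\in(0,1/8]$ and every $(\epsilon,u)\in\mathcal S$ with $\rho(\epsilon,u)\Ro(\epsilon,u)\le\delta\sigma_0T/6$. In particular, uniformly in $K$:
\begin{enumerate}
\item[(i)] as $m\to\infty$,
\[
\mathrm{Price}\big((0,1]\times\{1\}\big)=(1+o(1))\,\frac{\sqrt3}{4e^{1/4}}\Big(\frac T{K-1}\Big)^{1/16};
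\]
\item[(ii)] for fixed $\epsilon$, as $u_1/u_0\to\infty$ with $u_1/u_0\le m^\theta$,
\[
\mathrm{Price}\big(\{\epsilon\}\times[u_0,u_1]\big)=(1+o(1))\,c_\epsilon^{\frac1{1+\epsilon}}\Big(\frac{u_1}{u_0}\Big)^{\frac{\epsilon}{(1+\epsilon)^2}}.
\]
\end{enumerate}
\end{theorem}

For $K=2$, the quantity in (i) is exactly the one that \citet{genalti24} bound from below by a multiple of $T^{1/16}$. The correct multiple is $0.337\ldots$. Some restriction on $u_1/u_0$ is needed in (ii), because the trivial bound $R_T\le2\sigma T$ caps the price at $2m^\theta$.

\section{Conclusions}

We determined the worst-case guarantees available to $(\epsilon,u)$-adaptive algorithms without distributional assumptions. They are indexed by one function, the regret allowed on noiseless instances of each scale. The leading constants are exact when $\Ro\ll\Gamma_b\ll\sigma T$.

Three directions remain: ($i$) finding the leading constant when the regret is comparable to $\Ro$, where our constants are large; ($ii$) finding the frontier for anytime algorithms, since ours, unlike \texttt{AdaR-UCB}, use the horizon; ($iii$) studying the instance-dependent regret attainable under a general budget.

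\appendix

\section{Additional Related Works}\label{app:related}

\subsection{Frontiers and Hidden Rewards}
Describing all attainable guarantees by a frontier follows \citet{lattimore15} and \citet{hadiji19}. Hiding a rare large reward in one arm is the construction of \citet{hadiji23} and \citet{genalti24}. The exact probability $(1-p)^N$ of missing that reward is also used by \citet{do26}. We optimize this construction against an arbitrary budget.

\subsection{Indices and Supermartingales}
Choosing a scale by root-finding comes from \citet{wang21} and \citet{genalti24}. The level $\ell_n$ is that of MOSS \citep{audibert09}, whose analysis through the smallest index of the optimal arm is in \citet[Chapter~9]{lattimore20}. Lemma~\ref{lem:mgf} is in the spirit of \citet{catoni12}. Its second part is a variant of the inequality of \citet{bercu08} for variables that are heavy on the left. The credit is handled as the initial capital is in Lundberg's classical ruin inequality.

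\section{Proofs and Derivations}\label{app:proofs}

\subsection{Preliminaries}

We use $\theta\le\frac12$, $\frac1{1+\epsilon}=1-\theta$, $\epsilon(1-\theta)=\theta$, $|\mu_i|\le\sigma$ and $m>1$ without comment. We also use $\phi(y)\le|y|^{1+\epsilon}$, and $\phi(ty)\le t\phi(y)$ for $t\in[0,1]$. Symmetrization and Jensen's inequality give
\[
\E|S_n-n\mu|\le2\,\E\Big(\sum_{j\le n}X_j^2\Big)^{1/2}\le2\,\E\Big(\sum_{j\le n}|X_j|^{1+\epsilon}\Big)^{1-\theta}\le2\sigma n^{1-\theta}.
\]
Since $S_n-n\mu$ is centered,
\begin{equation}\label{eq:L1}
\E(S_n-n\mu)_+=\E(n\mu-S_n)_+\le\sigma n^{1-\theta}.
\end{equation}

\begin{lemma}[Properties of $h$]\label{lem:h}
Let $a\ge0$ and $n_0>0$ be real, and put $\beta_0(\lambda)=(1-\theta)u(\theta\lambda)^\epsilon$.
\begin{enumerate}
\item[(i)] $h(a,n_0)\le\sigma\big(\theta/(en_0)\big)^\theta$. If $a>0$, the supremum defining $h$, taken over all $n>0$, equals $H^*=c_\epsilon ua^{-\epsilon}$ and is attained with $a/n=\epsilon e^\epsilon H^*$. In particular, $h(a,n_0)\le H^*$ and~\eqref{eq:const} holds.
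\item[(ii)] If $b$ is a budget and $b(s)\le2n_0s\le a$ for some $s>0$, then $h(a,n_0)\le H_b(\epsilon,u)$.
\item[(iii)] If $a>0$, then $h(a,n_0)$ is attained at a point with $a/n\le\theta\sigma p^\theta$ and $np\le1$.
\item[(iv)] For every $v>0$, there is $\lambda>0$ with $\beta_0(\lambda)\le v$ and
$v\exp\big(-\lambda[a+n_0(v-\beta_0(\lambda))]\big)\le h(a,n_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=np$ and $F(x,n)=(\sigma(x/n)^\theta-a/n)e^{-x}$.

(i) The first claim follows from $x^\theta e^{-x}\le(\theta/e)^\theta$. For fixed $x$, the function $\sigma p^\theta-ap/x$ is maximal when $ap/x=\theta\sigma p^\theta$. Its value there is $(1-\theta)\sigma p^\theta=(1-\theta)u(\theta x/a)^\epsilon$. Next, $x^\epsilon e^{-x}$ is maximal at $x=\epsilon$. This gives the value $H^*$, with $a/n=\theta\sigma p^\theta=\epsilon e^\epsilon H^*$. Substituting $n=a/(2s)$ gives~\eqref{eq:const}.

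(ii) For $n\ge n_0$, let $s'=n_0s/n\le s$. Then $2s'\le a/n$ and $b(s')\le b(s)\le2ns'$. Hence
\[
(\sigma p^\theta-a/n)e^{-np}\le(\sigma p^\theta-2s')_+e^{-pb(s')/(2s')}\le H_b(\epsilon,u).
\]

(iii) We have $F(1,n)>0$ for large $n$. The bound $F\le\sigma x^\theta e^{-x}n^{-\theta}$ tends to $0$ uniformly as $x\to0$, $x\to\infty$ or $n\to\infty$. So a maximizer exists on $(0,\infty)\times[n_0,\infty)$. There $\partial_nF\le0$, which reads $a/n\le\theta\sigma p^\theta$. Also $\partial_xF=0$, so $\theta\sigma p^\theta/x=\sigma p^\theta-a/n\ge(1-\theta)\sigma p^\theta$. Thus $x\le\epsilon\le1$.

(iv) Let $n=\max\{n_0,a/(\epsilon v)\}$, define $p$ by $\sigma p^\theta=v+a/n$, and take $\lambda=p^{1-\theta}/(\theta\sigma)$. Then
\[
\beta_0(\lambda)=(1-\theta)\sigma p^\theta=(1-\theta)(v+a/n)\le v,
\]
with equality if $n>n_0$. Therefore
\[
\lambda[a+n_0(v-\beta_0(\lambda))]=\lambda[a+n(v-\beta_0(\lambda))]=\lambda n\theta\sigma p^\theta=np .
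\]
Finally, $ve^{-np}=(\sigma p^\theta-a/n)e^{-np}\le h(a,n_0)$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
It suffices to prove $R_T(\Alg;\epsilon,u)\ge(1-\delta)Th_0-\Ro$ for every $0<h_0<\min\{H_b,\delta\sigma/6\}$.

Since $h_0<H_b$, there is $s_0$ with $a_0=b(s_0)<\infty$ and $h(a_0,a_0/(2s_0))>h_0$. For $t\ge1$,
\[
h\Big(ta_0,\frac{ta_0}{2s_0}\Big)=\sup_{n\ge a_0/(2s_0),\ x>0}\Big(t^{-\theta}\sigma(x/n)^\theta-\frac{a_0}n\Big)e^{-x}.
\]
This is Lipschitz in $t^{-\theta}$ and tends to $0$ as $t\to\infty$. Hence there is $a\ge b(s_0)$ with $h(a,a/(2s_0))=h_0$.

Let $(n,p)$ be the maximizer from Lemma~\ref{lem:h}(iii). Set $s=a/(2n)\le s_0$ and $D_0=\sigma p^\theta-2s$. Then
\[
h_0=D_0e^{-np},\qquad np\le1,\qquad D_0\ge\sigma p^\theta/2\ge2s .
\]
It follows that $p^\theta\le2eh_0/\sigma\le\delta$. In particular, $p\le\delta^2\le\delta/2$ and $s<\sigma$.

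\medskip\noindent\textbf{Base instance.} One arm always pays $s$, and the other $K-1$ arms always pay $-s$. The regret is at most $(K-1)b(s)\le(K-1)a$. So the number $N$ of pulls of some arm $i$ paying $-s$ satisfies $\E N\le a/(2s)=n$.

\medskip\noindent\textbf{Alternative instance.} Replace the reward of arm $i$ by $-s+(\sigma-s)p^{\theta-1}B$, with $B\sim\mathrm{Bernoulli}(p)$. By Minkowski's inequality, its $L^{1+\epsilon}$ norm is at most $s+(\sigma-s)=\sigma$. So the new instance $\vnu'$ belongs to $\mathcal P(\epsilon,u)^K$. The mean of arm $i$ now exceeds every other mean by at least
\[
D=D_0-sp^\theta\ge(1-\delta/2)D_0 .
\]

Run the algorithm on both instances with the same internal randomness, which determines $N$. Given this randomness, the first $N$ rewards of arm $i$ in $\vnu'$ all equal $-s$ with probability $(1-p)^N$. In that case the two runs coincide. By Jensen's inequality,
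\[
R_T(\Alg,\vnu')\ge D\,\E\big[(T-N)(1-p)^N\big]\ge DT(1-p)^n-Dn .
\]
Since $np\le1$, we have $(1-p)^n\ge e^{-np-np^2}\ge(1-\delta/2)e^{-np}$ and $Dn\le\sigma p^\theta n\le\sigma n^{1-\theta}$. Thus
\[
R_T(\Alg,\vnu')\ge(1-\delta)Th_0-\sigma n^{1-\theta}.
\]
If $n\le m$, the last term is at most $\Ro$. If $n>m$, then $Th_0\le T\sigma n^{-\theta}\le\Ro$ and the claim is trivial.
\end{proof}

\subsection{Upper Confidence Bound}

\begin{lemma}[Exponential inequality]\label{lem:mgf}
Let $X\sim\nu\in\mathcal P(\epsilon,u)$ and $\beta(\lambda)=\beta_0(\lambda)/(1-\delta)^\epsilon$. For every $\lambda>0$,
\[
\E\, e^{-\lambda X-A\phi(\lambda X)}\le e^{-\lambda\mu+\lambda\beta(\lambda)}.
\]
If $\nu$ satisfies the inequality in Assumption~\ref{ass}, the same holds with $\beta\equiv0$.
\end{lemma}

\begin{proof}
Let $f(y)=e^{-y-A\phi(y)}$ and $y_0=1-\delta$. Since $A\ge2$, we have $f(y)\le1$ for $|y|\ge1/2$.

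We claim that $f(y)\le1-y$ for $y\le y_0$. For $y\le-1$ this follows from $f\le1$. For $y\in[-1,0]$ it follows from $\log(1+z)\ge z-z^2/2$ with $z=-y$. For $y\in(0,y_0]$ we need $(-\log(1-y)-y)/y^2\le A$. The left side increases with $y$, and at $y_0$ the inequality reads $A(1-y_0^2)\le y_0$. This holds because $A(1-y_0^2)\le2\delta\log(1/\delta)\le2/e<7/8$.

For $y\ge y_0$ we have $f(y)\le f(y_0)\le1-y_0$. Hence, for all $y$,
\[
f(y)\le1-y+(y-y_0)_+\le1-y+(1-\theta)(\theta/y_0)^\epsilon|y|^{1+\epsilon},
\]
where the last step maximizes $(y-y_0)/y^{1+\epsilon}$ at $y=y_0/\theta$. Put $y=\lambda X$, take expectations, and use $1+z\le e^z$.

For the second statement, the first two paragraphs give $f(y)\le1-y\one_{\{|y|\le1/2\}}$. The assumption gives $\E[X\one_{\{|X|\le1/(2\lambda)\}}]\ge\mu$. So $\E f(\lambda X)\le1-\lambda\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
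By Lemma~\ref{lem:mgf},
\[
Z_n(\lambda)=\exp\Big(\lambda(n\mu-S_n)-A\sum_{j\le n}\phi(\lambda X_j)-n\lambda\beta(\lambda)\Big)
\]
is a non-negative supermartingale with $Z_0=1$.

\medskip\noindent\textbf{Part I: A maximal inequality.} We show that, for $x\ge1$ and $N\in\mathbb N$,
\begin{equation}\label{eq:max}
\Prob\Big(\max_{n\le N}Z_n(\lambda)\ge e^x\Big)\le1.6\,(A+2)\,\lambda\sigma N^{1-\theta}e^{-x}.
\end{equation}
Call the probability $q$, and let $z=\lambda\sigma N^{1-\theta}$. Optional stopping at the first crossing of $e^x$, or at $N$ if there is none, gives $(e^x-1)q\le\E(1-Z_N)_+$. Now $(1-Z_N)_+\le\min\{1,(-\log Z_N)_+\}$. By~\eqref{eq:L1} and $\beta(\lambda)\le u\lambda^\epsilon$,
\[
\E(1-Z_N)_+\le\min\{1,\ z+(A+1)z^{1+\epsilon}\}\le(A+2)z .
\]
Since $1/(e^x-1)\le1.6e^{-x}$ for $x\ge1$, \eqref{eq:max} follows.

\medskip\noindent\textbf{Part II: Consequences of an undershoot.} Fix $w>0$. Let $\lambda_*$ be given by Lemma~\ref{lem:h}(iv) for $v=(1-\delta)^2w$, and let $x_*=\lambda_*[a+n_0(v-\beta_0(\lambda_*))]$. Since $\beta\le\beta_0/(1-\delta)$,
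\begin{equation}\label{eq:slack}
w-\beta(\lambda)\ge\delta w\quad\text{for }\lambda\le\lambda_*,\qquad
w-\beta(\lambda_*)\ge v-\beta_0(\lambda_*)\ge0 .
\end{equation}
Suppose $U_n\le\mu-w$ for some $n\in[n_0,T]$. Then $n\mu-S_n\ge nw+a+(A+2)\ell_n\widehat M_n$. If $\lambda\widehat M_n\le1$, then~\eqref{eq:root} gives $\sum_{j\le n}\phi(\lambda X_j)\le\lambda\widehat M_n\ell_n$, and this also holds when $\widehat M_n=0$. For every such $\lambda$,
\begin{equation}\label{eq:logZ}
\log Z_n(\lambda)\ge\lambda\big[a+n(w-\beta(\lambda))\big]+2\ell_n\lambda\widehat M_n .
\end{equation}

\medskip\noindent\textbf{Part III: Three cases.} Let $N_0>m/2$ be the largest power of two not exceeding $m$. An $n$ as in Part II falls in one of the following cases.

\emph{Case 1: $n>N_0$.} Then $\mu-S_n/n\ge w$. The sample means form a reverse martingale. By Doob's maximal inequality and~\eqref{eq:L1}, such an $n$ exists with probability at most $\sigma N_0^{-\theta}/w\le\sqrt2\,\sigma m^{-\theta}/w$.

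\emph{Case 2: $\lambda_*\widehat M_n\le1$.} By~\eqref{eq:slack} and~\eqref{eq:logZ}, $Z_n(\lambda_*)\ge e^{x_*}$. By Ville's inequality and Lemma~\ref{lem:h}(iv), such an $n$ exists with probability at most $e^{-x_*}\le h(a,n_0)/((1-\delta)^2w)$.

\emph{Case 3: $n\le N_0$ and $\lambda_*\widehat M_n>1$.} Some $\lambda$ in the deterministic grid $\Lambda=\{2^{-k}\lambda_*:k\ge1\}$ has $\lambda\widehat M_n\in(1/2,1]$. Let $N\le N_0$ be the power of two with $N/2<n\le N$. By~\eqref{eq:slack} and~\eqref{eq:logZ},
\[
\log Z_n(\lambda)\ge\ell_N+\delta\lambda Nw/2 .
\]
We sum~\eqref{eq:max} over $\lambda$ and $N$. For $c>0$ we have $\lambda e^{-c\lambda}\le2\int_{\lambda/2}^\lambda e^{-ct}dt$, so $\sum_{\lambda\in\Lambda}\lambda e^{-c\lambda}\le2/c$. Also $e^{-\ell_N}=N/(em)$. Hence this case has probability at most
\[
\frac{6.4(A+2)\sigma}{e\,\delta wm}\sum_{N=1,2,4,\dots,N_0}N^{1-\theta}
\le\frac{6.4(A+2)}{e(1-2^{-1/2})}\cdot\frac{\sigma m^{-\theta}}{\delta w}\le\frac{17A\,\sigma m^{-\theta}}{\delta w}.
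\]

Adding the three bounds proves the first statement. For the second, take $\beta\equiv0$ and any $\lambda_*>0$. The bounds in Cases 1 and 3 are unchanged, while Case 2 has probability at most $e^{-\lambda_*w}$. Let $\lambda_*\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
Let $N=\min\{\tau,T\}$, a stopping time with $n_0\le N\le T$. Put $V=\big(\sum_{j\le N}\ell_j|X_j|^{1+\epsilon}\big)^{1-\theta}$. Equation~\eqref{eq:root} gives $\ell_n\widehat M_n^{1+\epsilon}\le\sum_{j\le n}|X_j|^{1+\epsilon}$. Since $\ell_n\ge1$ is non-increasing, for $n\le N$,
\[
\ell_n\widehat M_n\le\Big(\ell_n^\epsilon\sum_{j\le n}|X_j|^{1+\epsilon}\Big)^{1-\theta}\le V,\qquad |X_N|\le V .
\]
The event $\{j\le N\}$ is independent of $X_j$, and $\sum_{j\ge1}(\ell_j-1)\le\int_0^m\log(m/x)\,dx=m$. By Jensen's inequality, $\E V\le\sigma(t+m)^{1-\theta}$.

On $G=\{N>n_0\}$ we have $U_{N-1}>\mu+g$. Therefore
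\[
g(N-1)\le a+(S_N-N\mu)+\sigma+(A+3)V\qquad\text{on }G,
\]
while $g(N-1)=g(n_0-1)$ off $G$. The event $G$ depends only on $X_1,\dots,X_{n_0}$. By optional stopping and~\eqref{eq:L1},
\[
\E[(S_N-N\mu)\one_G]=\E[(S_{n_0}-n_0\mu)\one_G]\le\sigma n_0^{1-\theta}.
\]
Taking expectations gives $g(t-1)\le\max\{g(n_0-1),a\}+(A+5)\sigma(t+m)^{1-\theta}$. We conclude with $(t+m)^{-\theta}\le m^{-\theta}$.
\end{proof}

\subsection{Regret Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Draw the reward sequence of every arm in advance. Call a pull of arm $i\ne1$ \emph{late} if the arm already has at least $\tau_i$ samples. Arm $i$ has at most $\min\{\tau_i,T\}$ other pulls, which gives the first term.

If arm $i$ has a late pull, it was pulled once with exactly $\tau_i$ samples. In that round, the index of arm $1$ was at most that of arm $i$, hence at most $\mu_i+g_i$. So $W\ge\Delta_i-g_i$.

Let $J_1,\dots,J_T$ be the arms pulled when arm $1$ is deleted, keeping the same rewards, indices (with the same $m$) and tie-breaking order. This sequence is independent of $W$. Each index depends only on the samples of its own arm. By induction, the pulls of arms other than $1$ in the true run form a prefix of $J_1,\dots,J_T$. The regret of the late pulls is therefore at most
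\[
\sum_{k=1}^T\Delta_{J_k}\one_{\{W\ge\Delta_{J_k}-g_{J_k}\}}.
\]
Conditioning on $J_k$ bounds the expectation of each summand by $\max_{i\ne1}\Delta_i\Prob(W\ge\Delta_i-g_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:credit}]
Apply Lemma~\ref{lem:dec} with $g_i=\eta\Delta_i+\Delta_0$, and let $t_i=\E\min\{\tau_i,T\}$. Lemma~\ref{lem:pass} gives
\[
\eta\Delta_i(t_i-1)\le\max\{\eta\Delta_i(n_0-1),a\}+\Delta_0(n_0+m).
\]
Since $n_0\le m$ and $\Delta_i\le2\sigma\le\Delta_0m$, we get $\Delta_it_i\le\max\{n_0\Delta_i,a/\eta\}+3\Delta_0m/\eta$.

Let $\omega=\sup_{w>0}w\,\Prob(W\ge w)$ and $w_i=\Delta_i-g_i$, so that $\Delta_i=(w_i+\Delta_0)/(1-\eta)$. For either sign of $w_i$,
\[
\Delta_i\Prob(W\ge w_i)\le\frac{\omega+\Delta_0}{1-\eta}.
\]
Hence
\[
R_T\le\sum_{i\ne1}\max\Big\{n_0\Delta_i,\frac a\eta\Big\}+\frac{3T\Delta_0}\eta+\frac{T\omega+T\Delta_0}{1-\eta}.
\]
Both statements follow from Theorem~\ref{thm:under} and $T\Delta_0=(A+5)\Ro\le A\Ro/(2\delta)$.
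\end{proof}

\begin{lemma}[Accuracy of \texttt{Range}]\label{lem:range}
$\texttt{Range}(r)$ uses at most $10(K-1)r$ pulls, and its output satisfies $\E|\widehat s-s_*|\le C\sigma r^{-\theta}$.
\end{lemma}

\begin{proof}
The number of pulls is $2(2K+1)r\le10(K-1)r$. In the call to \CU{}, the role of $m$ is played by $2Kr/(K-1)\ge r$. The first $Kr$ rounds pull every arm $r$ times and cost exactly $r\sum_i\Delta_i$. By Theorem~\ref{thm:credit} with $\eta=1/2$ and Lemma~\ref{lem:h}(i), the last $Kr$ rounds cost at most $CKr\cdot\sigma r^{-\theta}$ in expectation. So the selected arm $J$ has $\E\Delta_J\le C\sigma r^{-\theta}$. With~\eqref{eq:L1}, this gives $\E|Y^+-\max_i\mu_i|\le C\sigma r^{-\theta}$. The class $\mathcal P(\epsilon,u)$ is closed under negation, so also $\E|Y^-+\min_i\mu_i|\le C\sigma r^{-\theta}$. The claim follows because $2s_*=\max_i\mu_i-\min_i\mu_i\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
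Fix $\vnu\in\mathcal P(\epsilon,u)^K$. We may assume $b(\sigma)<\infty$. Halting early only reduces the regret, so we bound the cost of the full calibration followed by $T$ rounds of play.

\medskip\noindent\textbf{Part I: The calibrated parameters.} All visited stages have $n_k\le m$. Since $n_{k+1}\ge(1+\delta)n_k$,
\begin{equation}\label{eq:geo}
\kappa\le\sum_{k:n_k\le m}n_k^{1-\theta}\le\frac{m^{1-\theta}}{1-(1+\delta)^{-1/2}}\le\frac{3m^{1-\theta}}\delta .
\end{equation}
Let $\xi=\sum_{k\le\kappa}2n_k|\widehat s_k-s_*|$. Each stage uses new samples. So Lemma~\ref{lem:range}, the bound $\delta^{-2\theta}\le\delta^{-1}$ and~\eqref{eq:geo} give
\begin{equation}\label{eq:xi}
(K-1)\,\E\xi\le C\delta^{-2}\Ro .
\end{equation}
Write $a=2n_\kappa\widehat s_\kappa$ and $L=2n_\kappa s_*$. Then $|a-L|\le\xi$, and $n_\kappa\Delta_i\le L$ for all $i$. We claim that
\begin{equation}\label{eq:Lb}
L\le(1+\delta)(b(\sigma)+\xi)+2\sigma,\qquad T\,h(a,n_\kappa)\le TH_b+\Ro .
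\end{equation}

The first inequality is clear if $\kappa=1$. Otherwise, let $s=\min\{\widehat s_{\kappa-1},s_*\}\le\sigma$. Either $s=0$, or the test of stage $\kappa-1$ failed at $s$. In both cases $2n_{\kappa-1}s\le b(\sigma)$. Hence $2n_{\kappa-1}s_*\le b(\sigma)+\xi$, and we conclude with $n_\kappa\le(1+\delta)n_{\kappa-1}+1$.

For the second inequality, suppose the test on $b$ succeeded at stage $\kappa$. Then Lemma~\ref{lem:h}(ii) gives $h(a,n_\kappa)\le H_b$. If it did not, then $2n_\kappa\ge n_{\kappa+1}>m$, and Lemma~\ref{lem:h}(i) gives $h(a,n_\kappa)\le\sigma m^{-\theta}$.

\medskip\noindent\textbf{Part II: Regret of the calibration.} Each pull costs at most $2s_*$, and $\sum_{k\le\kappa}n_k\le(1+\delta)n_\kappa/\delta$. The total cost is at most
\[
20(K-1)s_*\sum_{k\le\kappa}(\delta^2n_k+1)\le10\delta(1+\delta)(K-1)L+20(K-1)\sigma\kappa .
\]
By~\eqref{eq:geo}--\eqref{eq:Lb}, its expectation is at most $13\delta(K-1)b(\sigma)+C\delta^{-2}\Ro$.

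\medskip\noindent\textbf{Part III: Regret of the play.} Condition on the calibration and apply Theorem~\ref{thm:credit}, noting that $A\le1/\delta$.

If $(K-1)a\ge\Ro$, then $Th(a,n_\kappa)\le\Ro$ by Lemma~\ref{lem:h}(i) and~\eqref{eq:const}. With $\eta=1-\delta$, the conditional regret is at most
\[
\frac{(K-1)(L+\xi)}{1-\delta}+C\delta^{-3}\Ro\le\frac{1+\delta}{1-\delta}(K-1)b(\sigma)+C(K-1)\xi+C\delta^{-3}\Ro .
\]

If $(K-1)a<\Ro$, take $\eta=\delta$. Since $n_\kappa\Delta_i\le a+\xi$, the sum in Theorem~\ref{thm:credit} is at most $\Ro/\delta+(K-1)\xi$. By~\eqref{eq:Lb}, the conditional regret is at most
\[
\frac{TH_b}{(1-\delta)^3}+(K-1)\xi+C\delta^{-3}\Ro .
\]

For $\delta\le1/8$, both $\frac{1+\delta}{1-\delta}$ and $(1-\delta)^{-3}$ are at most $1+4\delta$. So in both cases the conditional regret is at most $(1+4\delta)\Gamma_b+C(K-1)\xi+C\delta^{-3}\Ro$. Take expectations, use~\eqref{eq:xi}, and add Part II. Under Assumption~\ref{ass}, the term $TH_b$ does not appear.
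\end{proof}

\subsection{Price of Adaptivity}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The function $b=b_{\Alg}$ is non-decreasing. It is positive because the first pull cannot be optimal on every noiseless instance. So it is a budget. Write $R=R_T(\Alg;\epsilon,u)$.

If $H_b\le\delta\sigma/6$, Theorem~\ref{thm:lb} and~\eqref{eq:own} give $\Gamma_b\le(R+\Ro)/(1-\delta)$. The claim follows from Theorem~\ref{thm:main} and $\frac{1+17\delta}{1-\delta}\le1+21\delta$.

If $H_b>\delta\sigma/6$, Theorem~\ref{thm:lb} gives $R+\Ro\ge\delta\sigma T/7$. As $R\le\delta\sigma T/14$, we get $\Ro\ge\delta\sigma T/14$. Then every algorithm has regret at most $2\sigma T\le28\Ro/\delta$.

Finally, if $\delta=1/8$ and $R>\delta\sigma T/14$, then $2\sigma T\le224R$. This proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For $r>0$, let $a_r=r\Ro_{\min}/(K-1)$. By~\eqref{eq:const},
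\begin{equation}\label{eq:rho}
Tc_\epsilon u\,a_r^{-\epsilon}=\rho(\epsilon,u)^{1+\epsilon}\,r^{-\epsilon}\,\Ro(\epsilon,u).
\end{equation}

\emph{Upper bound.} For the constant budget $b\equiv a_{\rho^*}$, \eqref{eq:rho} gives $\Gamma_b\le\rho^*\Ro$ on $\mathcal S$. Apply Theorem~\ref{thm:main} with $\delta=(1+\rho^*)^{-1/4}/8$.

\emph{Lower bound.} Fix $(\epsilon,u)$ as in the statement and let $r=\rho(\epsilon,u)$. We need only consider algorithms whose regret is at most $r\Ro$ on all of $\mathcal S$. Noiseless instances of scale $\sigma_0$ belong to every class in $\mathcal S$. So such an algorithm respects the budget $b$ equal to $a_r$ on $(0,\sigma_0]$ and to $+\infty$ beyond. By~\eqref{eq:rho}, $H^*=c_\epsilon ua_r^{-\epsilon}=r\Ro/T\le\delta\sigma_0/6$. By Lemma~\ref{lem:h}(i), this value is attained with $2s=\epsilon e^\epsilon H^*\le\sigma_0$. Hence $H_b=H^*\le\delta\sigma/6$, and Theorem~\ref{thm:lb} gives $R_T(\Alg;\epsilon,u)\ge((1-\delta)r-1)\Ro$.

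\emph{Statement (i).} Here $\sigma=1$ and $\Ro/\Ro_{\min}=m^{1/2-\theta}$, so
\[
\rho(\epsilon,1)=c_\epsilon^{1-\theta}\,m^{1/16-(\theta-1/4)^2}.
\]
The factor $c_\epsilon^{1-\theta}$ is continuous and at most $1$. At $\epsilon=1/3$, that is $\theta=1/4$, it equals $(3/4)^{3/4}(12e)^{-1/4}=\sqrt3/(4e^{1/4})$. So $\rho^*=(1+o(1))\rho(1/3,1)\to\infty$. At this pair $\rho\Ro/T\le m^{-3/16}$, so the lower bound applies with $\delta=6m^{-3/16}\to0$.

\emph{Statement (ii).} Here $\rho^*=\rho(\epsilon,u_1)=c_\epsilon^{1-\theta}(u_1/u_0)^{\theta(1-\theta)}\to\infty$. At this pair,
\[
\frac{\rho\Ro}{\sigma_0T}\le\Big(\frac{u_1}{u_0}\Big)^{1-\theta^2}m^{-\theta}\le m^{-\theta^3}.
\]
So the lower bound applies with $\delta=6m^{-\theta^3}\to0$.
\end{proof}

\end{document}
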